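\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Approximate Convergence of Private and Byzantine Resilient SGD:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) adds noise to gradients, while Byzantine resilience (BR) is usually
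certified by asking that the noise be small. Guerraoui, Gupta, Pinot, Rouault and Stephan proposed
to impose the latter requirement only where the gradient norm exceeds a threshold $\eta$. Their main
theorem then bounds $\min_{t\le T}\E\norm{\nabla Q(\theta_t)}^2$ by
$\max\{\eta^2,O(\ln T/\sqrt T)\}$. We show that this theorem is false as printed, already for the
median of three workers in dimension one. We then give a proof of a few lines for a corrected
theorem, which has the same hypotheses and constants but controls the best iterate of each run. For
aggregation rules that commute with translations, we further recover (1) the printed statement with
the minimum and the expectation exchanged, and (2) the printed inequality itself at the threshold
used in the original analysis of the trade-off between DP and BR.
\end{abstract}

\section{Introduction}
In distributed stochastic gradient descent (SGD), a server trains a model from gradients supplied by
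workers. The workers can protect their data with Gaussian noise, which provides \emph{differential
privacy} (DP)~\cite{abadi}. The server can protect the model from malicious workers with a robust
aggregation rule, which provides \emph{Byzantine resilience} (BR)~\cite{krum}. The classical
certificate for BR is the \emph{variance-to-norm} (VN) condition, which asks that the noise be small
compared with the gradient. Privacy noise violates it near every critical point.

Guerraoui et al.~\cite{source} therefore introduced the \emph{$\eta$-approximated} VN condition, which
exempts the points where the gradient has norm at most $\eta$. Their main result, Theorem~2
of~\cite{source}, asserts convergence up to $\eta$ under this condition. Its proof combines a variance
lemma, a case distinction and a recursion on expected losses. We ask: \emph{\textbf{What does the
$\eta$-approximated VN condition guarantee, and how simply can this be proved?}} Our answer has three
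parts.

\paragraph{1. Failure of the printed statement.}
We do not prove Theorem~2 of~\cite{source} as printed, because it is false.
Section~\ref{sec:false} gives an instance that meets all its hypotheses with $\eta^2=81$, and on which
the expected squared gradient norm is at least $100$ at every step.

\paragraph{2. A short proof of the corrected statement.}
What the condition guarantees is that each run reaches the threshold, at a time that may depend on the
run. In Section~\ref{sec:main} we obtain the following, with the hypotheses and the constants
of~\cite{source}.

\begin{informal}[Informal]
Let $Y_T$ be the smallest squared gradient norm among the first $T$ iterates. Under the
$\eta$-approximated VN condition,
\[
\E\left[Y_T\,\ind{Y_T>\eta^2}\right]\le O\left(\frac{\ln T}{\sqrt T}\right).
\]
\end{informal}

The proof (Appendix~\ref{app:main}) is one telescoping sum along the run, followed by one
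expectation. It needs neither the variance lemma nor the case distinction. For rules that commute
with translations, it implies the printed theorem with $\E\min$ in place of $\min\E$.

\paragraph{3. Recovering the trade-off between DP and BR.}
The theorem is applied in~\cite{source} with a threshold that dominates the noise at \emph{every}
point. For such thresholds, and again for rules that commute with translations, the same sum gives the
printed inequality unchanged (Section~\ref{sec:tradeoff}).

\subsection*{Closely related prior works}
Our tools are standard. Telescoping the smoothness inequality is the usual analysis of non-convex
SGD~\cite{ghadimi}. Stopping that sum when the gradient first becomes small is also known; the closest
use we know of is by Flynn et al.~\cite{flynn}. Roberts and Smyth~\cite{roberts} simplified the
convergence theory of~\cite{krum}, which concerns exact stationarity. Section~\ref{sec:tradeoff} is a
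variant of the analysis of SGD with bounded bias~\cite{stich}. What we add is the counterexample, the
corrected statements, and the observation that the stopped sum needs no information on the exempt
points. Appendix~\ref{app:related} gives further comparisons.

\section{Problem Setting and Background}
We use the setting of~\cite{source}. There are $n$ workers, who share a dataset $D$ of $m$ points. The
loss is $Q(\theta)=\frac1m\sum_{x\in D}q(\theta,x)$ for $\theta\in\R^d$, where each $q(\cdot,x)$ is
differentiable, and $Q$ attains its minimum $Q^*$. We write $[T]=\{1,\dots,T\}$ and
$\Var(G)=\E\norm{G-\E G}^2$. The constants $C$, $\upsilon$ and $L$ below are finite.

\begin{assumption}[Bounded norm]\label{a:norm}
$\norm{\nabla q(\theta,x)}\le C$ for all $\theta\in\R^d$ and $x\in D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
$\frac1m\sum_{x\in D}\norm{\nabla q(\theta,x)-\nabla Q(\theta)}^2\le\upsilon^2$ for all $\theta\in\R^d$.
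\end{assumption}
\begin{assumption}[Smoothness]\label{a:lip}
$\nabla Q$ is $L$-Lipschitz.
\end{assumption}

\paragraph{Threat model.}
Up to $f$ workers are Byzantine. As in~\cite{krum}, they send arbitrary random vectors, which may
depend on the vectors of the honest workers.

\subsection{Distributed SGD with Privacy Noise}
Fix a batch size $b\in[m]$ and a noise level $s>0$. At the point $\theta$, an honest worker sends a
fresh copy of
\[
G(\theta)=\frac1b\sum_{x\in \mathcal B}\nabla q(\theta,x)+y ,
\]
where $\mathcal B$ is a uniformly random subset of $D$ of size $b$, and $y\sim\mathcal N(0,s^2I_d)$ is
independent of $\mathcal B$. Put $\sigma^2=\upsilon^2+ds^2+C^2$. The batch average is unbiased and has
norm at most $C$, so
\begin{equation}\label{eq:moments}
\E G(\theta)=\nabla Q(\theta),\qquad \E\norm{G(\theta)}^2\le C^2+ds^2\le\sigma^2 .
\end{equation}

\subsection{Byzantine Resilience and the VN Condition}
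The server combines the $n$ vectors with a gradient aggregation rule (GAR) $F:(\R^d)^n\to\R^d$. Each
GAR comes with a constant $\kappa=\kappa_F(n,f)$, which says how much noise it tolerates.

\begin{definition}[Multiplicative constant]\label{def:kappa}
A number $\kappa>0$ is a multiplicative constant of $F$, with parameters $\alpha\in[0,\pi/2)$ and
$\mu\in[0,\infty)$, if the following holds. Whenever $n-f$ inputs are i.i.d.\ copies of a vector $G$
with $\kappa^2\Var(G)<\norm{\E G}^2$, and whatever the other inputs are, the output $R$ satisfies
\begin{equation}\label{eq:BR}
\iprod{\E R}{\E G}\ge(1-\sin\alpha)\norm{\E G}^2,\qquad \E\norm R^2\le\mu\,\E\norm G^2 .
\end{equation}
\end{definition}

\begin{definition}[$\eta$-approximated VN condition~\cite{source}]\label{def:vn}
Let $\eta\ge0$. A GAR with multiplicative constant $\kappa$ satisfies the $\eta$-approximated VN
condition if $\kappa^2\Var(G(\theta))<\norm{\nabla Q(\theta)}^2$ whenever $\norm{\nabla Q(\theta)}>\eta$.
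\end{definition}

\begin{remark}
The inequalities~\eqref{eq:BR} are the first- and second-moment parts of $(\alpha,f)$-BR~\cite{krum}.
Definition~\ref{def:kappa} spells out the role of $\kappa$ in~\cite{source}, whose proof uses these two
inequalities with $\alpha$ and $\mu$ fixed throughout the run (see Remark~1 there).
Appendix~\ref{app:gar} verifies the definition from scratch for Median and Krum, with the constants
listed in~\cite{source}.
\end{remark}

We call $F$ \emph{translation equivariant} if adding a vector $v$ to all its inputs adds $v$ to its
output. With ties broken by index, this holds for the four rules considered in~\cite{source}: Krum,
Median, Bulyan and minimum-diameter averaging (MDA).

\section{Convergence under the Approximated VN Condition}
The algorithm starts from a fixed $\theta_1\in\R^d$. At step $t$, the honest workers send independent
copies of $G(\theta_t)$ and the Byzantine workers send what they like. The server applies $F$, obtains
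$R_t$, and sets
\[
\theta_{t+1}=\theta_t-\gamma_tR_t,\qquad \gamma_t=1/\sqrt t .
\]
We write
\[
Y_T=\min_{t\in[T]}\norm{\nabla Q(\theta_t)}^2,\qquad
B_T(\alpha,\mu)=\frac{Q(\theta_1)-Q^*+\frac12\mu\sigma^2L\,(1+\ln T)}{(1-\sin\alpha)\sqrt T},
\]
and simply $B_T$ when $\alpha$ and $\mu$ are the parameters of Definition~\ref{def:kappa}.

\subsection{Failure of the Printed Statement}\label{sec:false}
Theorem~2 of~\cite{source} asserts that, under Assumptions~\ref{a:norm}--\ref{a:lip} and the
$\eta$-approximated VN condition, there are $\alpha\in[0,\pi/2)$ and $\mu\in[0,\infty)$ with
\begin{equation}\label{eq:printed}
\min_{t\in[T]}\E\norm{\nabla Q(\theta_t)}^2\le\max\left\{\eta^2,\ B_T(\alpha,\mu)\right\}
\qquad\text{for all }T\ge1 .
\end{equation}
The argument given there distinguishes whether or not $Y_T\le\eta^2$. This is a random event. When it
occurs, it bounds the best iterate of that run, and not the left side of~\eqref{eq:printed}. The gap
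cannot be closed.

\begin{proposition}\label{prop:false}
Let $d=b=s=f=1$, $m=2$ and $n=3$, and let $F$ be the median, with the constant
$\kappa=\sqrt{n-f}$ of~\cite{source}. There are a loss, a starting point and an attack such that
Assumptions~\ref{a:norm}--\ref{a:lip} and the $9$-approximated VN condition hold, while
\[
\E\norm{\nabla Q(\theta_t)}^2\ge100\qquad\text{for all }t\ge1 .
\]
\end{proposition}

For any $\alpha$ and $\mu$, the right side of~\eqref{eq:printed} equals $81$ once $T$ is large. So
\eqref{eq:printed} fails even if these constants may depend on the loss and on the attack.

The loss in the example is a sawtooth with gentle ascents and steep descents. The ascents are exempt
from the VN inequality, so the noise there can be large enough for the attacker to push the iterate
uphill. The attacker moves it at a randomly chosen speed. At any fixed time, a constant fraction of the
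runs is then on a steep descent.

\subsection{The Corrected Theorem}\label{sec:main}
The example exploits what happens after a run first reaches the threshold. Up to that time, the GAR is
resilient at every step. Summing over those steps alone gives our main result.

\begin{theorem}\label{thm:main}
Let $\eta\ge0$ and $b\in[m]$. Suppose that Assumptions~\ref{a:norm}--\ref{a:lip} hold and that $F$
satisfies the $\eta$-approximated VN condition. Then, for every attack and every $T\ge1$,
\[
\E\left[Y_T\,\ind{Y_T>\eta^2}\right]\le B_T .
\]
In particular, $\E Y_T\le\eta^2+B_T$. Also, for every $\beta\in(0,1)$, we have
$Y_T\le\max\{\eta^2,B_T/\beta\}$ with probability at least $1-\beta$.
\end{theorem}

If $Y_T$ is deterministic, the first inequality says exactly that $Y_T\le\max\{\eta^2,B_T\}$.
Assumption~\ref{a:var} serves only to define $\sigma$; the theorem remains true with $C^2+ds^2$ in
place of $\sigma^2$. Since \cite{source} only asserts the existence of $\alpha$, we can also retain the
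maximum in expectation.

\begin{corollary}\label{cor:swap}
If in addition $F$ is translation equivariant, then there is $\alpha'\in[0,\pi/2)$ such that, for
every attack and every $T\ge1$,
\[
\E\left[\min_{t\in[T]}\norm{\nabla Q(\theta_t)}^2\right]\le\max\left\{\eta^2,\ B_T(\alpha',\mu)\right\}.
\]
\end{corollary}

\begin{remark}
The angle $\alpha'$ depends on the instance and may be very close to $\pi/2$. For quantitative
purposes, Theorem~\ref{thm:main} is the better statement.
\end{remark}

\subsection{Recovering the Trade-off between DP and BR}\label{sec:tradeoff}
Proposition~\ref{prop:false} relies on large noise at the exempt points. When the threshold dominates
the noise everywhere, the printed inequality is correct.

\begin{theorem}\label{thm:uniform}
Suppose that Assumptions~\ref{a:norm}--\ref{a:lip} hold. Let $F$ be translation equivariant, with
multiplicative constant $\kappa$ and parameters $\alpha,\mu$. If $\eta>\kappa\sqrt{\upsilon^2+ds^2}$,
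then \eqref{eq:printed} holds for every attack, with these same $\alpha$ and $\mu$.
\end{theorem}

For a privacy budget $(\epsilon,\delta)\in(0,1)^2$ with $1.25b>m\delta$, the noise level
in~\cite{source} is
\begin{equation}\label{eq:s}
s=\frac{2C}{b\ln\left(1+(e^\epsilon-1)m/b\right)}\sqrt{2\ln\frac{1.25b}{m\delta}} .
\end{equation}
With this choice we obtain the bound of Corollary~1 of~\cite{source}.

\begin{corollary}\label{cor:dp}
Let the loss and $F$ be as in Theorem~\ref{thm:uniform}, and let $s>0$ be given by~\eqref{eq:s}. Then,
for every attack and every $T\ge1$,
\[
\min_{t\in[T]}\E\norm{\nabla Q(\theta_t)}^2\le
\max\left\{\kappa^2\left(8C^2d\ln\Big(\frac{1.25b}{m\delta}\Big)
\Big(\frac1{m(e^\epsilon-1)}+\frac1b\Big)^2+\upsilon^2\right),\ B_T\right\}.
\]
\end{corollary}

\section{Conclusion \& Open Problems}
The $\eta$-approximated VN condition controls a run until it first reaches the threshold $\eta$, and
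one stopped sum proves this at the rate announced in~\cite{source}. The condition does not keep the run
below the threshold, which is why the printed theorem fails. The trade-off between DP and BR survives
because it rests on a global variance bound. We leave two questions.
\begin{enumerate}
\item \emph{Fixed times.} Under the hypotheses of Theorem~\ref{thm:main}, how large can
$\inf_t\E\norm{\nabla Q(\theta_t)}^2/\eta^2$ be?
\item \emph{Uniform constants.} Can $\alpha'$ in Corollary~\ref{cor:swap} be chosen to depend on the GAR
alone?
\end{enumerate}

\appendix
\section{Related Work}\label{app:related}
\paragraph{Biased gradients.}
Robust aggregation can be treated as an inexact gradient oracle~\cite{gaucher}. Ajalloeian and
Stich~\cite{stich}, and in the Byzantine setting Ruan et al.~\cite{ruan}, bound the time average of
$\E\norm{\nabla Q(\theta_t)}^2$ by an error floor plus a vanishing term. Their hypotheses control the
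error at every point. Definition~\ref{def:vn} does not, so their results do not give the threshold
$\eta$ of Theorem~\ref{thm:main}. Flynn et al.~\cite{flynn} bound the expected time to reach a small
gradient, for a constant step size and a bias that obeys a drift condition at all times.

\paragraph{Privacy and resilience.}
Later analyses~\cite{trilemma,islamov} use other algorithms and other notions of robustness. We know of
no earlier report that~\eqref{eq:printed} fails.

\paragraph{Attacks and lower bounds.}
The idea of hiding a bias inside the spread of the honest gradients is that of Baruch et
al.~\cite{little}. Error floors caused by gradient noise are established in~\cite{history,ruan}.
Proposition~\ref{prop:false} describes a different effect: the runs do reach the threshold, but they
are not below it at the same time.

\section{Multiplicative Constants of Standard GARs}\label{app:gar}
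Let $H$ index $n-f$ inputs $g_i$ that are i.i.d.\ copies of $G$. Let $\bar g$ be their mean and
$S=\sum_{i\in H}\norm{g_i-\bar g}^2$, so that $\E S=(n-f-1)\Var(G)$. Suppose that, for some constant $c$,
\begin{equation}\label{eq:robust}
\norm{R-\bar g}^2\le cS\quad\text{always},\qquad\text{and}\qquad c\,(n-f-1)<\kappa^2 .
\end{equation}
Set $\sin\alpha=\sqrt{c(n-f-1)}/\kappa$. If $\kappa^2\Var(G)<\norm{\E G}^2$, then
\[
\norm{\E R-\E G}\le\sqrt{c\,\E S}\le\sin\alpha\,\norm{\E G},\qquad
\E\norm R^2\le2\E\norm{\bar g}^2+2c\,\E S\le(2+2\kappa^2)\,\E\norm G^2 .
\]
Hence \eqref{eq:BR} holds with $\mu=2+2\kappa^2$. The first inequality in~\eqref{eq:robust} is the
robustness criterion of Allouah et al.~\cite{mixing}, who prove such bounds for both rules below. We
include short arguments that suffice here.

\subsection{Median}\label{app:median}
Let $n\ge2f+1$ and $\kappa^2=n-f$. Since $H$ is a strict majority, each coordinate of the
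coordinate-wise median lies between the extreme values of that coordinate over $H$. Its squared distance
to that coordinate of $\bar g$ is thus at most that of some $g_i$ with $i\in H$. Summing over coordinates
gives~\eqref{eq:robust} with $c=1$.

\subsection{Krum}
Let $f\ge1$, $n\ge2f+3$ and $\ell=n-f-2\ge2$. The score of an input is the sum of its squared distances
to the $\ell$ nearest other inputs, and Krum~\cite{krum} returns an input $R$ of least score. Its listed
constant satisfies
\[
(\ell-f)\kappa^2=2\left(\ell^2+2\ell-2f+f^2(\ell+1)\right)\ge2(\ell^2+3\ell-1)\ge6(\ell+1).
\]
The score of $i\in H$ is at most $\sum_{j\in H}\norm{g_i-g_j}^2$, whose mean over $i\in H$ is $2S$. So
$R$ has score at most $2S$. At least $\ell-f$ of its neighbors lie in $H$, and Minkowski's inequality
over them gives $\sqrt{\ell-f}\,\norm{R-\bar g}\le\sqrt{2S}+\sqrt S$. Since $(1+\sqrt2)^2<6$, we
get~\eqref{eq:robust} with $c=(1+\sqrt2)^2/(\ell-f)$.

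\subsection{Other Rules}
Our results apply to any rule with a valid multiplicative constant. We have not checked the value listed
in~\cite{source} for Bulyan. The value $\sqrt8f/(n-f)$ listed for MDA, which averages the $n-f$ inputs of
least diameter, is not valid for all $n$. To see this, take $d=f=1$, honest inputs
$\mathcal N(-3/(n-1),1)$, and a Byzantine input equal to the largest honest one. The VN inequality holds
because $8<9$. MDA discards the smallest input, so $\E R=(\E W-3)/(n-1)$, where $W$ is the range of
$n-1$ standard Gaussians. For large $n$ we have $\E W>3$, and then $\E R$ and $\E G$ have opposite signs.

\section{Proofs Omitted from the Main Paper}
Write $\nabla_t=\nabla Q(\theta_t)$ and $\Delta=Q(\theta_1)-Q^*$. Let $\E_t$ denote expectation given all
the randomness, including the attacker's, that precedes the honest draws of step $t$. Note that
$\norm{\nabla_t}\le C$.

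\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By smoothness,
$\gamma_t\iprod{\nabla_t}{R_t}-\frac L2\gamma_t^2\norm{R_t}^2\le Q(\theta_t)-Q(\theta_{t+1})$.
So on every run, and for every $N\ge0$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^N\left(\gamma_t\iprod{\nabla_t}{R_t}-\frac L2\gamma_t^2\norm{R_t}^2\right)\le\Delta .
\end{equation}
The indicators $I_t=\ind{Y_t>\eta^2}$ are non-increasing in $t$. Choosing $N=I_1+\dots+I_T$ therefore
amounts to summing over $[T]$ with weights $I_t$. The value of $I_t$ is known before step $t$. When it is
$1$, the VN inequality holds at $\theta_t$, so \eqref{eq:moments} and~\eqref{eq:BR} give
$\E_t\iprod{\nabla_t}{R_t}\ge(1-\sin\alpha)\norm{\nabla_t}^2$ and $\E_t\norm{R_t}^2\le\mu\sigma^2$.
Taking the expectation of the weighted sum,
\[
(1-\sin\alpha)\sum_{t=1}^T\gamma_t\,\E\big[I_t\norm{\nabla_t}^2\big]
\le\Delta+\frac{\mu\sigma^2L}2\sum_{t=1}^T\frac1t\le(1-\sin\alpha)\sqrt T\,B_T .
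\]
Each of the $T$ terms of the sum on the left is at least $\E[I_TY_T]/\sqrt T$. Hence
$\E[I_TY_T]\le B_T$. The last two claims follow from $Y_T\le\eta^2+I_TY_T$ and from Markov's inequality
for $I_TY_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
A translation equivariant rule can be controlled at any point by shifting its inputs to where the VN
inequality holds.

\begin{lemma}\label{lem:shift}
Let $F$ be translation equivariant, with multiplicative constant $\kappa$ and parameters $\alpha,\mu$.
Let $n-f$ inputs be i.i.d.\ copies of $G$, and let $\rho>\kappa\sqrt{\Var(G)}$. Then $e=R-\E G$ satisfies
\[
\norm{\E e}\le\rho\sin\alpha,\qquad
\E\norm{e+v}^2\le\mu\left(\Var(G)+\rho^2\right)\quad\text{whenever }\norm v\le\rho .
\]
\end{lemma}
\begin{proof}
Let $\norm v=\rho$ and add $v-\E G$ to all inputs. The honest inputs now have mean $v$, and the output is
$e+v$. By~\eqref{eq:BR}, $\iprod{\E e}v\ge-\rho^2\sin\alpha$ and the second bound holds for this $v$.
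Taking $v$ opposite to $\E e$ gives the first bound. The second extends from the sphere to the ball by
convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $a_t=(\E\norm{\nabla_t}^2)^{1/2}\le C$. These numbers are not random, so we may assume that
$a_t>\eta$ for all $t\in[T]$. In particular $C>\eta$. Each point of a batch is uniform on $D$, so
convexity and Assumption~\ref{a:var} give $\Var(G(\theta))\le\upsilon^2+ds^2$ for all $\theta$.

Lemma~\ref{lem:shift} with $\rho=C$ and $v=\nabla_t$ gives $\E_t\norm{R_t}^2\le\mu\sigma^2$. With
$\rho=\eta$ it gives $\norm{\E_tR_t-\nabla_t}\le\eta\sin\alpha$. As $\E\norm{\nabla_t}\le a_t$, we get
\[
\E\iprod{\nabla_t}{R_t}\ge a_t^2-a_t\,\eta\sin\alpha\ge(1-\sin\alpha)\,a_t^2 .
\]
Take the expectation of~\eqref{eq:sum} with $N=T$. Since $\sum_t\gamma_t\ge\sqrt T$ and
$\sum_t\gamma_t^2\le1+\ln T$, it yields $\min_{t\in[T]}a_t^2\le B_T$.
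\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:swap} and~\ref{cor:dp}}
\begin{proof}[Proof of Corollary~\ref{cor:swap}]
If $\eta=0$ or $T=1$, Theorem~\ref{thm:main} gives the claim for any $\alpha'\in[\alpha,\pi/2)$. Let
$\eta>0$ and $T\ge2$. Let $\theta^*$ minimize $Q$ and put $z=\theta_1-\theta^*$, so that
$\norm{\nabla_2}\le L\norm{R_1-z}$. Choose $r>0$ with $L^2\mu\,(1+(\kappa+1)^2)\,r^2\le\eta^2/2$.

Fix $n-f$ honest workers, and let $\mathcal E$ be the event that their first vectors all lie within
distance $r$ of $z$. Its probability $\omega$ is positive because $s>0$, and it does not depend on the
attack. Given $\mathcal E$, these vectors are i.i.d., their variance is at most $r^2$, and their mean is
$z+v$ with $\norm v\le r$. Lemma~\ref{lem:shift} with $\rho=(\kappa+1)r$ gives
$\E[\norm{\nabla_2}^2\mid\mathcal E]\le\eta^2/2$. By Theorem~\ref{thm:main},
\[
\E Y_T\le\E\min\{Y_T,\eta^2\}+B_T\le\left(1-\frac\omega2\right)\eta^2+\frac\omega2\cdot\frac{2B_T}\omega
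\le\max\left\{\eta^2,\frac{2B_T}\omega\right\}.
\]
It remains to define $\alpha'$ by $1-\sin\alpha'=\omega(1-\sin\alpha)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Let $x=(e^\epsilon-1)m/b$. Since $\ln(1+x)>x/(1+x)$, we have
$\frac1{b\ln(1+x)}<\frac1{m(e^\epsilon-1)}+\frac1b$. The first entry of the maximum is therefore strictly
larger than $\kappa^2(\upsilon^2+ds^2)$. Take it as $\eta^2$ in Theorem~\ref{thm:uniform}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}
\begin{proof}
By Appendix~\ref{app:median}, $\kappa=\sqrt2$ is a multiplicative constant of the median.

\medskip\noindent\textbf{1. The loss.}
Let $\varphi$ be the continuous $1$-periodic function that equals $9$ on $[0,0.6]$, equals $-12$ on
$[0.61,0.99]$, and is affine on the two remaining intervals of $[0,1]$. With $\lambda=1.1$,
\begin{equation}\label{eq:phi}
\int_0^1\varphi^2\ge0.6\cdot81+0.38\cdot144>103,\qquad
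\int_0^u\varphi(v)\lambda^v\,dv\ge0\quad\text{for }u\in[0,1].
\end{equation}
The second inequality holds because $0.6\cdot9>0.4\cdot12\cdot1.1$. Let $A=\lambda^{k+0.8}$, where the
integer $k\ge0$ is chosen in Step~4. Define
\[
p(\theta)=\begin{cases}-12,&\theta\le A,\\ \varphi(\log_\lambda\theta),&\theta\ge A,\end{cases}
\qquad h=2|p+10|+2,\qquad q(\theta,x)=\int_0^\theta(p+xh),
\]
with $D=\{-1,1\}$ and $\theta_1=0$. Then $Q'=p$ is Lipschitz, $|p|\le12$ and $h\le40$, so
Assumptions~\ref{a:norm}--\ref{a:lip} hold.

By~\eqref{eq:phi}, $Q\ge Q(\lambda^j)$ on $[\lambda^j,\lambda^{j+1}]$ for every integer $j>k$. Also $Q$
decreases on $(-\infty,A]$. So $Q$ attains its minimum in $[A,\lambda^{k+1}]$.

If $|p(\theta)|>9$, then $p(\theta)\in[-12,-9)$ and $h(\theta)\le6$. Hence
$\kappa^2\Var(G(\theta))=2(h(\theta)^2+1)\le74<p(\theta)^2$. This is the $9$-approximated VN condition.

\medskip\noindent\textbf{2. The attack.}
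Before the first step, the attacker draws $\xi$ uniformly from $[0,1]$ and sets
$U=10\lambda^\xi\in[10,11]$. Let $g_1,g_2$ be the honest values at $\theta$, and let
$w(\theta)=\frac12\E|g_1-g_2|$. The two workers sample different data points with probability $1/2$. By
Jensen's inequality for the Gaussian noise,
\[
w(\theta)\ge h(\theta)/2=|p(\theta)+10|+1\ge|p(\theta)+U| .
\]
At step $t$, the attacker sends
\[
\frac{g_1+g_2}2-\frac{p(\theta_t)+U}{w(\theta_t)}\cdot\frac{|g_1-g_2|}2 .
\]
This value lies between $g_1$ and $g_2$, so it is the median $R_t$. Therefore $\E_tR_t=-U$, and
$\E_tR_t^2\le\E_t[g_1^2+g_2^2]\le K:=2(12^2+40^2+1)$. It follows that
\begin{equation}\label{eq:drift}
\theta_t=U\Gamma_t+M_t,\qquad \Gamma_t=\sum_{j<t}\gamma_j\ge\sqrt{t-1},\qquad \E M_t^2\le K(1+\ln t),
\end{equation}
where $M_t=-\sum_{j<t}\gamma_j(R_j+U)$ is a martingale. These bounds do not depend on $k$.

\medskip\noindent\textbf{3. Late steps.}
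Let $t\ge2$. Since $\log_\lambda(U\Gamma_t)$ is uniform modulo $1$, \eqref{eq:phi} gives
$\E\,\varphi(\log_\lambda(U\Gamma_t))^2>103$. For all $\theta>0$ we have
$p(\theta)^2\ge\varphi(\log_\lambda\theta)^2$, because $|\varphi|\le12$. As $\varphi^2$ is uniformly
continuous, there is an absolute constant $\zeta\in(0,1)$ such that
\[
|M_t|\le\zeta U\Gamma_t\quad\Longrightarrow\quad
p(\theta_t)^2\ge\varphi(\log_\lambda(U\Gamma_t))^2-1 .
\]
By~\eqref{eq:drift} and Chebyshev's inequality,
\[
\E\,p(\theta_t)^2\ge102-144\,\P\left(|M_t|>10\zeta\Gamma_t\right)
\ge102-\frac{144K(1+\ln t)}{100\,\zeta^2(t-1)} .
\]
This is at least $100$ for all $t\ge t_0$, where $t_0$ does not depend on $k$.

\medskip\noindent\textbf{4. Early steps.}
By~\eqref{eq:drift}, $\max_{t<t_0}\E\theta_t^2$ is bounded independently of $k$. By Markov's inequality,
we can choose $k$ so large that $\P(\theta_t>A)\le1/4$ for all $t<t_0$. For these $t$, we get
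$\E\,p(\theta_t)^2\ge\frac34\cdot144>100$.
\end{proof}

\end{document}
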